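# Limits of Memoryless Adaptive Filters for Tracking Slow Markov Chains in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a regression parameter is a finite Markov chain with jump rate of order $\varepsilon$, a bound of Yin and Krishnamurthy gives the tuned least mean squares (LMS) algorithm a mean-square error $O(\sqrt\varepsilon)$. This paper determines how far that can be improved by time-invariant algorithms whose increment depends only on the current regressor and residual. We assume a fixed irreducible generator, i.i.d. nondegenerate sub-Gaussian regressors, and independent white Gaussian noise. Algorithms may be randomized and designed for the model. Let $\beta(p)$ be the power, at level $p$, of the best one-sample test for the least detectable jump. Up to powers of $\ell=\log(1/\varepsilon)$, the least error is the root $v$ of $v\beta(v)=\varepsilon$. For bounded regressors this is $\sqrt\varepsilon\exp(-(b/2+o(1))\sqrt\ell)$ with an explicit $b>0$. For centered Gaussian regressors the optimal exponent of $\varepsilon$ is $\frac12+\gamma/(2\sqrt{\gamma^2+4})$, where $\gamma^2$ is the smallest signal-to-noise ratio of a jump. Finally, for bounded regressors we add a controller with $m$ states. The exponent stays $1/2$ if $m=o(\sqrt\ell)$ and becomes $1$ if $m/\sqrt\ell\to\infty$.

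**Index Terms**—Adaptive filtering, error nonlinearity, finite memory, hidden Markov model (HMM), jump Markov parameter, mean-square error lower bound.

## I. INTRODUCTION

We study the tracking of a regression parameter that follows a Markov chain with transition matrix $I+\varepsilon Q$. Yin and Krishnamurthy [1, Theorem 6] bound the mean-square error of LMS with a small step size $\mu\ge\varepsilon$ by $O(\mu+\varepsilon/\mu)$, which is at best $O(\sqrt\varepsilon)$. The optimal filter has error of order $\varepsilon\log(1/\varepsilon)$ [2], [3]. The case made for LMS in [1] is economy: it stores only its estimate, and corrects it using one regressor and one residual. We ask what the best algorithm with these two properties can do. We call such algorithms *memoryless*.

Many nonlinear versions of LMS are memoryless. Error nonlinearities are optimized for a constant parameter in [4], [5], and particular ones are analyzed for a random-walk parameter in [6]. Nonlinear functions of the residual are proposed for abrupt changes in [7], [8]. Recent procedures with logarithmic cost per change keep a belief vector [9] or past data [10]. For the whole memoryless class, the best earlier lower bound we know is the order $\varepsilon\log(1/\varepsilon)$ that applies to every filter.

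Inference with finite memory goes back to Hellman and Cover [11]; see the survey [12], and [13] for recent bounds on Gaussian mean estimation. There the entire memory is finite, whereas our estimate is a real vector of unlimited precision. The difference matters, because an algorithm can hide information in its own estimate. Two examples illustrate the results. The noise variance is $1$ and $\ell=\log(1/\varepsilon)$.

*Example 1 (Slow HMM):* A real-valued chain is observed in Gaussian noise, as in [1, Section V-B]. If its smallest jump has size $b$, the least error of a memoryless algorithm is
$$\sqrt\varepsilon\,\exp\big(-(b/2+o(1))\sqrt\ell\big).$$
Thus the exponent $1/2$ given by [1] is optimal in this class, although the order $\sqrt\varepsilon$ can be beaten by more than any power of $\ell$.

*Example 2 (Gaussian Regressors):* Let the regressors be $N(0,B)$, and let $\gamma^2$ be the least value of $\Delta'B\Delta$ over the jumps $\Delta$. The least error is
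$$\varepsilon^{\frac12+\frac{\gamma}{2\sqrt{\gamma^2+4}}+o(1)}.$$
Every exponent strictly between $1/2$ and $1$ occurs.

*Main Results:* Under (A1) and (A2) below, which require i.i.d. signals and Gaussian noise, we prove the following.

i) Every memoryless algorithm has error at least $cv/\ell$, where $v\beta(v)=\varepsilon$ (Theorem 5). No smoothness, monotonicity or small-step condition is imposed.

ii) A randomized memoryless algorithm designed for the model has error at most $v$ times a power of $\ell$ (Theorem 8). The equation for $v$ balances false alarms at rate $v$ against a delay $1/\beta(v)$ after each jump.

iii) For bounded regressors, $m$ auxiliary states improve on $\sqrt\varepsilon$ by a factor $\exp(\Theta(m\sqrt\ell))$ as long as $m=O(\sqrt\ell)$. A variable step-size LMS algorithm with $O(\sqrt\ell)$ states attains $\varepsilon^{1-\delta}$ for any fixed $\delta>0$ (Theorems 5 and 11, Corollary 12).

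Section II formulates the problem. Section III proves the lower bounds, and Section IV gives the constructions. Section V works out the examples, and Section VI lists limitations. A prime denotes transpose, and $\bar\Phi$ is the standard normal tail. Generic positive constants $c,C$ may depend on the model, but not on $\varepsilon$, $m$ or the algorithm. Throughout, $\varepsilon$ is sufficiently small.

## II. FORMULATION

The observations are
$$y_n=\varphi_n'\theta_n+e_n,\qquad \varphi_n,\theta_n\in\mathbb R^d. \tag{1}$$

*Assumptions on the Markov Chain:*

**(A1)** $\{\theta_n\}$ has distinct states $\bar\theta_1,\dots,\bar\theta_S$, $S\ge2$, and transition matrix $I+\varepsilon Q$. The generator $Q=(q_{ij})$ is irreducible. Neither $Q$ nor the states depend on $\varepsilon$.

Let $\pi_*$ be the smallest stationary probability and $\bar q=\max_i|q_{ii}|$. The set of jumps is $\mathcal D=\{\bar\theta_j-\bar\theta_i: i\ne j,\ q_{ij}>0\}$.

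*Assumptions on the Signals:*

**(A2)** The sequences $\{\theta_n\}$, $\{\varphi_n\}$, $\{e_n\}$ are independent. The $e_n$ are i.i.d. $N(0,1)$. The $\varphi_n$ are i.i.d. with a fixed law, $B=E\varphi\varphi'$ is positive definite, and $E\exp(c|\varphi|^2)<\infty$ for some $c>0$.

*Adaptive Algorithms:* Write $X_n=\theta_n-\hat\theta_n$ for the error and $r_n=y_n-\varphi_n'\hat\theta_n$ for the residual. Put $z_n=(\varphi_n,r_n,u_n)$, where independent uniform variables $u_n$ supply randomization. An algorithm with $m$ *modes* is a recursion
$$\hat\theta_{n+1}=\hat\theta_n+G(s_n,z_n),\qquad s_{n+1}=\Psi(s_n,z_n), \tag{2}$$
where $s_n$ takes $m$ values. The Borel maps $G,\Psi$ and the deterministic initial condition may depend on $\varepsilon$ and on the model. Define
$$R=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N E|X_n|^2,$$
and let $R_m(\varepsilon)$ be the infimum of $R$ over all such algorithms.

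*Remark 3:* The memoryless case $m=1$ includes LMS, normalized LMS, the sign algorithms, and every error or data nonlinearity. For every $m$ we have $R_m(\varepsilon)\ge c\varepsilon$, because $\hat\theta_n$ and $\theta_n$ are conditionally independent given $\theta_{n-1}$.

Let $P_x$ and $E_x$ denote the law and expectation of $z=(\varphi,\varphi'x+e,u)$. A *test* is a function of $z$ with values in $[0,1]$. Set
$$\beta_\Delta(p)=\sup\{E_\Delta f: f\text{ a test},\ E_0f\le p\},\qquad \beta(p)=\min_{\Delta\in\mathcal D}\beta_\Delta(p).$$

**Lemma 4:** Assume (A1) and (A2), and let $f$ be a test.

a) $\beta$ and each $\beta_\Delta$ are concave and nondecreasing. Also $p\le\beta(p)\le Cp^c$, and $\beta(p)/p\to\infty$ as $p\to0$.

b) $E_xf\le2E_0f+C|x|^2$ and $E_0f\le2E_xf+C|x|^2$.

c) If $|x-y|\le2/\ell$, then $E_xf\le CE_yf+\varepsilon$.

d) If $\varphi$ is bounded and $x,y$ lie in a fixed bounded set, then $E_xf\le\Lambda E_yf+\varepsilon$, where $\Lambda=e^{C\sqrt\ell}$.

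*Proof:* Under $P_x$,
$$\log\frac{dP_x}{dP_y}=\varphi'(x-y)\,e+\tfrac12\big(\varphi'(x-y)\big)^2. \tag{3}$$
Outside an event of probability $\varepsilon$ we have $|\varphi|,|e|\le C\sqrt\ell$. This gives c) and d). The squared Hellinger distance is at most the relative entropy, so
$$\int\big(\sqrt{dP_x}-\sqrt{dP_0}\big)^2\le x'Bx/2. \tag{4}$$
Part b) follows from (4) and the inequality $p\le2q+2(\sqrt p-\sqrt q)^2$.

In a), mixing tests gives concavity, and constant tests give $\beta(p)\ge p$. For small $a>0$,
$$E_0(dP_\Delta/dP_0)^{1+a}=E\exp\big(a(1+a)(\varphi'\Delta)^2/2\big)<\infty,$$
so Hölder's inequality gives the upper bound. The last assertion holds because $dP_\Delta/dP_0$ is essentially unbounded. ∎

By a), there is a unique $v=v(\varepsilon)$ with
$$v\,\beta(v)=\varepsilon, \tag{5}$$
and $\varepsilon\le v\le\sqrt\varepsilon$.

The *frozen process* $(Y_k,\sigma_k)$ is the error and mode of (2) when the parameter does not move. Thus $Y_{k+1}=Y_k-G(\sigma_k,z_k)$, where $z_k$ has conditional law $P_{Y_k}$.

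## III. MEAN-SQUARE ERROR LOWER BOUNDS

**Theorem 5:** Assume (A1) and (A2).

a) $R_1(\varepsilon)\ge cv/\ell$.

b) If $\varphi$ is bounded, then $R_m(\varepsilon)\ge\sqrt\varepsilon\exp(-Cm\sqrt\ell)$ for all $m\ge1$.

An algorithm with error $V$ obviously takes steps of mean size $O(\sqrt V)$. The main point of the proof is that its truncated steps have mean size only $O(V)$, for fixed $m$, once an offset for each mode is removed.

### A. Accurate Algorithms Move Slowly

Fix an algorithm with $R<V$, where $\varepsilon\le V\le\sqrt\varepsilon$. Let $n$ be independent of everything else and uniform on $\{1,\dots,N\}$. Write $(X,s,z)$ for the variables at time $n$, and $(X^+,s^+)$ for those at time $n+1$. For large $N$ we have $E|X|^2\le V$, and the laws of $(X,s)$ and $(X^+,s^+)$ differ by at most $1/N\le\varepsilon$ in total variation. Put $\eta=\min\{1/2,\min_{\mathcal D}|\Delta|/8\}$.

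**Lemma 6:** There are a set $\mathcal G$ of modes with $P(s\notin\mathcal G)\le\pi_*/4$, and vectors $h_s$ with $|h_s|\le\eta$ for $s\in\mathcal G$, such that the function
$$\psi(s,z)=\begin{cases}\min\{1,\ |G(s,z)+h_{\Psi(s,z)}-h_s|\},& s\in\mathcal G,\ \Psi(s,z)\in\mathcal G,\\ 1,& s\in\mathcal G,\ \Psi(s,z)\notin\mathcal G,\\ 0,&s\notin\mathcal G\end{cases}$$
satisfies
$$\sum_i P(s=i)\,E_0\psi(i,\cdot)\le Cm^2V. \tag{6}$$

*Proof:* Put $w^2=8V/(\delta_0\pi_*)$, where $\delta_0$ is a small absolute constant. We work in the reproducing kernel Hilbert space of the kernel $k_x(y)=\exp(-|x-y|^2/2w^2)$. In this space $\|k_x\|=1$ and $a(x)=\langle a,k_x\rangle$. Differentiating the kernel gives the pointwise bounds
$$|a|\le\|a\|,\qquad|\nabla a|\le\|a\|/w,\qquad\|\nabla^2a\|_{\rm op}\le\sqrt3\,\|a\|/w^2. \tag{7}$$
The translations $T_ga=a(\cdot-g)$ are unitary. Let $a_s=E[k_X\mid s]$, with $a_s=0$ for modes of probability zero. Define
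$$D=D(s,z)=T_{G(s,z)}a_{s^+}-a_s.$$

*Step 1: $E\|D\|^2\le CV$.* Unless the parameter jumps, $k_X=T_Gk_{X^+}$. Approximate stationarity therefore gives
$$E\langle k_X,D\rangle=E\langle k_{X^+},a_{s^+}\rangle-E\langle k_X,a_s\rangle+O(\varepsilon)=O(\varepsilon).$$
It also gives $E\|a_s+D\|^2=E\|a_{s^+}\|^2=E\|a_s\|^2+O(\varepsilon)$. Hence
$$E\|D\|^2=2Ef+O(\varepsilon),\qquad f=\langle k_X-a_s,D\rangle.$$

Let $P$ be the law of $(X,s,z)$. Let $P^0$ be the law obtained by drawing $z$ independently from $P_0$ instead. Then $\int f\,dP^0=0$ by the definition of $a_s$. By (4), $\xi=\sqrt{dP}-\sqrt{dP^0}$ satisfies $\int\xi^2\le CV$. Since $dP-dP^0=2\xi\sqrt{dP}-\xi^2$ and $|f|\le2\|D\|\le4$, the Cauchy–Schwarz inequality gives
$$E\|D\|^2\le C\sqrt{V\,E\|D\|^2}+CV.$$
The claim follows.

*Step 2: Stability of peaks.* Suppose $\|a\|,\|\tilde a\|\le1$ and $\|a-\tilde a\|\le\delta_0$. Suppose also that $a,\tilde a$ have maxima at least $1-\delta_0$, attained at $h,\tilde h$. Then $\|a-k_h\|^2\le2\delta_0$, and likewise for $\tilde a$.

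For small $\delta_0$, this makes $\|k_h-k_{\tilde h}\|$, and hence $|h-\tilde h|/w$, small. By (7), $\nabla^2a\le-I/(2w^2)$ on the segment joining $h$ and $\tilde h$. Since $\nabla a(h)=\nabla\tilde a(\tilde h)=0$,
$$|h-\tilde h|\le2w^2|\nabla(a-\tilde a)(\tilde h)|\le2w\|a-\tilde a\|. \tag{8}$$

*Step 3: Choice of $\mathcal G$.* Let $\kappa_s=\max a_s$, attained at $h_s$. The interval $(1-\delta_0,1-\delta_0/2)$ has an open subinterval of length $\delta_0/(4m)$ containing no $\kappa_s$. Call $s$ *sharp* if $\kappa_s$ lies above this subinterval. Since
$$E(1-\kappa_s)\le E(1-k_X(0))\le V/(2w^2),$$
the modes that are not sharp have total probability at most $\pi_*/8$.

For a sharp mode, $P(|X-h_s|\le2w\mid s)\ge\kappa_s-e^{-2}\ge1/3$. If also $|h_s|>\eta$, then $E[|X|^2\mid s]\ge\eta^2/12$. Such modes therefore have total probability at most $CV$. Let $\mathcal G$ consist of the other sharp modes.

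A move from a sharp mode to one that is not sharp forces $\|D\|\ge|\kappa_s-\kappa_{s^+}|\ge\delta_0/(4m)$. By Step 1 and approximate stationarity, $P(s\in\mathcal G,s^+\notin\mathcal G)\le Cm^2V$. If both modes lie in $\mathcal G$, then (8) gives $\psi\le2w\|D\|+1\{\|D\|>\delta_0\}$, and the right side has mean at most $CV$. Thus $E\psi(s,z)\le Cm^2V$. Lemma 4b) now gives (6). ∎

Fix $\Delta=\bar\theta_j-\bar\theta_i$ with $q_{ij}>0$. For large $N$, the event
$$\mathcal E=\{\theta_{n-1}=\theta_n=\bar\theta_i,\ |X|\le1/\ell,\ s\in\mathcal G\}$$
has probability at least $\pi_*/2$. Start the frozen process from the law of $(X+\Delta,s)$ given $\mathcal E$.

**Lemma 7:** Let $1\le T\le1/\varepsilon$ be an integer. Suppose that for all large $N$, with probability at least $1/2$, we have $|Y_k|\ge|\Delta|/2$ for every $k<T$. Then $R\ge c\varepsilon T$.

*Proof:* Given $\theta_{n-1}$, the pair $(\hat\theta_n,s_n)$ is independent of the future of the chain. Classify each time $t$ by the last jump at or before it, and keep only jumps from $\bar\theta_i$ to $\bar\theta_j$. This gives
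$$\frac1N\sum_{t=1}^{N+T}E|X_t|^2\ge\varepsilon q_{ij}(1-\bar q\varepsilon)^TP(\mathcal E)\sum_{k<T}E|Y_k|^2\ge c\varepsilon T.$$
Let $N\to\infty$. ∎

### B. Proof of Theorem 5a)

We may suppose $R<v$. Take $V=v$, and choose $\Delta$ with $\beta_\Delta(v)=\beta(v)$. For one mode, $\psi=\min\{1,|G|\}$ is a test, and $E_0\psi\le Cv$ by (6). Concavity and Lemma 4c) give
$$E_y\psi\le C\beta(v)\qquad\text{for }|y-\Delta|\le2/\ell.$$
Let $\tau$ be the first $k$ with $\sum_{t<k}\psi(z_t)>1/\ell$. For $k<\tau$ we have $|Y_k-\Delta|\le2/\ell$. Markov's inequality for the stopped sum gives
$$P(\tau<T)\le C\ell(T-1)\beta(v).$$
This is at most $1/2$ for $T=\lceil c/(\ell\beta(v))\rceil$. Lemma 7 and (5) yield $R\ge cv/\ell$. ∎

### C. Proof of Theorem 5b)

We may suppose $R<V=\sqrt\varepsilon$. Take $\Lambda$ from Lemma 4d) for the ball of radius $1+2|\Delta|$, and put
$$T=\lfloor\Lambda^{-5m-3}/(m^2V)\rfloor.$$
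If $T=0$, Remark 3 suffices. Otherwise it suffices to check the hypothesis of Lemma 7.

Let $\tau$ be the first $k$ with $\sum_{t<k}\psi(\sigma_t,z_t)>\eta$. For $k<\tau$, the mode remains in $\mathcal G$ and $Y_k-h_{\sigma_k}$ has moved by at most $\eta$. Hence $|Y_k-\Delta|\le1/\ell+3\eta\le|\Delta|/2$. We show that $P(\tau<T)\to0$ by adapting the state likelihood ratio argument of [11].

Define two subprobability measures on the modes:
$$\nu(i)=P(s=i,\ |X|\le1),\qquad\alpha(i)=\frac1T\sum_{k<T}P(\sigma_k=i,\ k<\tau).$$
One of the intervals $(\Lambda^{5t},\Lambda^{5t+5}]$, $0\le t\le m$, contains no ratio $\alpha(i)/\nu(i)$. So there are $\vartheta\in[1,\Lambda^{5m}]$ and a set $U$ of modes such that
$$\alpha\ge\Lambda^5\vartheta\nu\ \text{ on }U,\qquad\alpha\le\vartheta\nu\ \text{ off }U. \tag{9}$$
Write
$$\nu^{\rm in}=\sum_{i\notin U}\nu(i)P_0(\Psi(i,z)\in U),\qquad\nu^{\rm out}=\sum_{i\in U}\nu(i)P_0(\Psi(i,z)\notin U),$$
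and define $\alpha^{\rm in},\alpha^{\rm out}$ in the same way.

For the pair $(s,s^+)$, the probabilities of entering and leaving $U$ differ by at most $\varepsilon$. Also $P(|X|>1)\le V$. Two applications of Lemma 4d) give
$$\nu^{\rm in}\le\Lambda^2\nu^{\rm out}+C\Lambda V.$$
Let $\mathcal I$ be the expected number of entries of the frozen process into $U$ during the steps $k<T\wedge\tau$. Exits outnumber entries by at most one, so
$$\mathcal I\le T(\Lambda\alpha^{\rm in}+\varepsilon),\qquad T\alpha^{\rm out}\le\Lambda(\mathcal I+1)+T\varepsilon.$$
Combining these inequalities with (9),
$$\alpha^{\rm in}\le\vartheta\nu^{\rm in}\le\Lambda^{-3}\alpha^{\rm out}+C\vartheta\Lambda V\le\Lambda^{-1}\alpha^{\rm in}+\Lambda^{-2}/T+C\vartheta\Lambda V.$$
Therefore $\mathcal I\le2/\Lambda+CT\vartheta\Lambda^2V\le C/\Lambda$. Moreover, $P(\sigma_0\in U)\le C\nu(U)\le C\Lambda^{-5}$. So $U$ is visited before $T\wedge\tau$ with probability at most $C/\Lambda$.

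By (6), (9) and Lemma 4d), the expected sum of $\psi$ over the steps $k<T\wedge\tau$ with $\sigma_k\notin U$ is at most $CT\Lambda\vartheta m^2V\le C/\Lambda^2$. Markov's inequality gives $P(\tau<T)\le C/\Lambda$, as required. ∎

## IV. ALGORITHMS THAT APPROACH THE BOUNDS

**Theorem 8:** Under (A1) and (A2), there is a randomized memoryless algorithm, depending on $\varepsilon$, $\mathcal D$ and the law of $\varphi$, such that from every initial estimate
$$R\le\ell^{22(d+5)}\,v.$$

We first reduce the analysis to the frozen process. Let $W_n(y,s)=E\sum_{k<n}|Y_k|^2$ for the start $(y,s)$.

**Lemma 9:** Suppose that $E|X_n|^2<\infty$ for each $n$, that $4\bar q\varepsilon A\le1$, and that
$$W_n(x+\Delta,s)\le\lambda n+H+A|x|^2\quad\text{for all }n,x,s\text{ and }\Delta\in\mathcal D. \tag{10}$$
Then $R\le2\lambda+2\bar q\varepsilon H$.

*Proof:* Condition on the path of the chain, and apply (10) on each interval of constancy. A jump at time $n$ contributes $H+A|\theta_{n-1}-\hat\theta_n|^2$. Given $(\theta_{n-1},\hat\theta_n)$, a jump has probability at most $\bar q\varepsilon\le1/2$. In particular, $E|\theta_{n-1}-\hat\theta_n|^2\le2E|X_n|^2$. Thus $\Sigma_N=\sum_{n<N}E|X_n|^2$ satisfies
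$$\Sigma_N\le O(1)+(\lambda+\bar q\varepsilon H)N+2\bar q\varepsilon A\Sigma_N$$
as $N\to\infty$. Rearranging proves the lemma. ∎

Both algorithms below have finite second moments, since their increments grow at most linearly in the residual.

### A. Proof of Theorem 8

We build a reference algorithm with several modes, and then store its mode as a large, temporary displacement of the estimate. Write $\beta=\beta(v)$.

*Step 1: The trigger.* Let $f_\Delta(\varphi,r)$ be a most powerful test of level $v$ against $P_\Delta$. Put $f=\max\{v,\max_\Delta f_\Delta\}$, so that $E_0f\le Cv$. We claim that for some unit vector $\omega$, the set
$$F=\{\varphi:\ \ell^{-1}\le|\varphi|\le\ell,\ |\varphi'\omega|\ge\ell^{-2}\}$$
satisfies
$$P(\varphi\ne0,\varphi\notin F)\to0,\qquad E_y[f1_F]\ge c\beta\ \text{ if }|y-\Delta|\le1/\ell,\ \Delta\in\mathcal D. \tag{11}$$

By (3) and Lemma 4a), $E_\Delta[f_\Delta;|\varphi|<1/\ell]\le2v+\varepsilon=o(\beta)$. Also $P(|\varphi|>\ell)\le\varepsilon$. For a fixed $\varphi$ with $|\varphi|\ge1/\ell$, a uniformly random $\omega$ has $|\varphi'\omega|<\ell^{-2}$ with probability at most $C/\ell$. By Fubini's theorem, some $\omega$ removes mass $O(1/\ell)$ simultaneously from the law of $\varphi$ and from each probability measure $f_\Delta\,dP_\Delta/\beta_\Delta(v)$. Then $E_\Delta[f1_F]\ge\beta/2$, and Lemma 4c) gives (11).

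Call a sample *usable* if $\varphi\in F$. All other samples are ignored.

*Step 2: The reference algorithm.* Let $\eta_1$ be a quarter of the least distance between distinct points of $\mathcal D\cup\{0\}$. The function
$$p(x)=P(|\varphi'x+e|>1\mid\varphi\ne0)$$
is continuous and strictly increasing along rays from $0$. Hence $p_1=\inf_{|x|\ge\eta_1}p(x)>p(0)$. Conditioning on $F$ instead changes $p$ by $o(1)$, uniformly in $x$.

In the *idle* mode $0$, a usable sample produces the LMS increment $v\varphi r$. With probability $f(\varphi,r)$, it also starts a *check* of a uniformly chosen $\Delta\in\mathcal D$.

A check holds the estimate fixed for $\lceil\ell^2\rceil$ usable samples and counts those with $|r-\varphi'\Delta|>1$. If their fraction is below $(p(0)+p_1)/2$, it *accepts* and adds $\Delta$ to the estimate. In either case the algorithm then returns to idle. The mode records $\Delta$ and two counters, so there are $O(\ell^4)$ modes.

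Suppose the error during a check is $x$. By Hoeffding's inequality, the check accepts with probability at least $1/2$ if $|x-\Delta|\le2/\ell$, and at most $e^{-c\ell^2}$ if $|x-\Delta|\ge\eta_1$. If $|x-\Delta|<\eta_1$, acceptance reduces $|x|$.

A *round* starts in the idle mode, waits for a usable sample, and includes the check if one is started. Since $E[\varphi\varphi'1_F]\to B$, the error $x^*$ after a round started at any $x$ satisfies
$$E|x^*|^2\le(1-cv)|x|^2+Cv^2. \tag{12}$$
A check has mean duration at most $C\ell^2$. By Lemma 4b), a round contains a check with probability at most $C(v+|x|^2)$.

*Step 3: Removing the modes.* Assign distinct integers $n_s\in[0,\ell^{13}]$ to the modes, with $n_0=0$, such that the differences $n_s-n_t$, $s\ne t$, are all distinct. The greedy construction of a Sidon set does this. Put
$$o_s=\ell^6n_s\omega,\qquad L=\ell^{22}.$$
A usable sample *reads* $s$ if $|r-\varphi'o_s|\le\ell$. It has at most one reading, because $|\varphi'(o_s-o_t)|\ge\ell^4$ for $s\ne t$. Define the memoryless increment $G$ as follows.

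- If $\varphi\notin F$, set $G=0$.
- If the sample reads $s$, give $(\varphi,r-\varphi'o_s)$ to the reference algorithm in mode $s$. If that produces the increment $G_0$ and the new mode $t$, set $G=G_0+o_s-o_t$. Here $|G_0|\le C$.
- If a usable sample has no reading, make a *kick*. According to a fair coin, set $G=\mu_0\varphi r$ or $G=L\xi$, where $\xi\sim N(0,I)$ and $\mu_0$ is a small constant.

While readings are correct, the actual error equals the reference error plus $o_s$.

Toss the coin $\chi\in\{0,1\}$ at every step. In all three cases, $G$ differs from $\chi1_F\mu_0\varphi r$ by at most $CL(1+|\xi|)$. The matrix $I-\chi1_F\mu_0\varphi\varphi'$ contracts in mean square. Hence, for every $y$,
$$E\big[|Y_{k+1}|^2\mid Y_k=y\big]\le(1-c)|y|^2+CL^2. \tag{13}$$

*Step 4: Recovery from an arbitrary error.*

**Lemma 10:** Let $\tau=\inf\{k:|Y_k|\le1/2\}$ and $A_0=L^{d+3}/v$. For every start $y$,
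$$E\sum_{k<\tau}|Y_k|^2\le A_0(1+|y|^2).$$

*Proof:* Summing (13) gives
$$E\sum_{k<\tau\wedge n}|Y_k|^2\le C|y|^2+CL^2E(\tau\wedge n). \tag{14}$$
So for a large constant $C_1$, the expected number of $k<\tau\wedge n$ with $|Y_k|>C_1L$ is at most $|y|^2+\frac12E(\tau\wedge n)$.

Now consider a start $y$ with $|y|\le C_1L$. A kick from a point of norm $O(L)$ lands in the target ball with probability at least $cL^{-d}$. Put $T_1=\lceil\ell^4/v\rceil$, and let $C_0$ be a large constant.

*Case 1: $|y-o_s|\le C_0\ell$ for some $s$.* Run the reference algorithm from $(y-o_s,s)$ on the same samples. Let it finish its current check, if any, and then perform $\lceil\ell/v\rceil$ rounds. By (12), the supermartingale maximal inequality and Markov's inequality, the following hold together with probability at least $1/2$:

- the run takes at most $T_1$ steps, and $|e_k|\le\ell$ throughout;
- the reference error never exceeds $\ell^2$ in norm;
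- the final reference error is at most $1/2$ in norm.

On this event the reference residuals of usable samples are at most $2\ell^3<\ell^4-\ell$ in modulus, so no wrong mode can be read. The actual process either follows the reference into the target ball or is kicked from a point of norm at most $L$. Hence $P(\tau\le T_1)\ge cL^{-d}$.

*Case 2: $|y-o_s|>C_0\ell$ for all $s$.* Let $q$ be the probability of a kick at $y$, and $p_s$ the probability of reading $s$. By the Paley–Zygmund inequality, $P(|\varphi'x|\ge c|x|)\ge c$ for all $x$. With (11), this gives $p_s\le P(F)-c_2$ for a constant $c_2>0$.

If $q\ge c_2/2$, a kick has probability bounded below. Otherwise, evaluate both of the next two samples at the error $y$. They have two different readings with probability
$$\sum_sp_s\big(P(F)-q-p_s\big)\ge c_2^2/4.$$
Call these readings $s$ and $i$. With conditional probability at least $v$, the first step changes $s$ to some $t\ne s$. Indeed, $f\ge v$ in the idle mode, and a counter advances in every other mode. The actual second residual is then $\varphi'(o_i+o_t-o_s)+O(\ell)$. A reading $j$ would force $n_j-n_i=n_t-n_s\ne0$, and hence $i=s$, which is false. So the second step is a kick. In either event, $P(\tau\le2)\ge cvL^{-d}$.

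To finish, start a *trial* whenever $k<\tau$, $|Y_k|\le C_1L$ and no trial is running. Give it length $T_1$ in Case 1 and length $2$ in Case 2. A trial of length $t$ reaches the target ball with conditional probability at least $ct/(T_1L^d)$. At most one trial does so. The expected total length of the trials is therefore at most $CT_1L^d$. Consequently,
$$E(\tau\wedge n)\le CT_1L^d+|y|^2+\tfrac12E(\tau\wedge n).$$
Insert the resulting bound in (14) and let $n\to\infty$. ∎

*Step 5: A bound from any start.* We show that
$$W_n(y)\le4A_0|y|^2+\lambda n,\qquad\lambda=CL^{d+3}v. \tag{15}$$
Divide time into epochs. An epoch starting at $|y|>1$ runs until the error is at most $1/2$ in norm. By Lemma 10, its cost (the sum of its squared errors) and its final error $y^*$ satisfy
$$E\big[\text{cost}+4A_0|y^*|^2\big]\le4A_0|y|^2+\lambda. \tag{16}$$

An epoch starting at $|y|\le1$ follows one round of the reference algorithm from $(y,0)$. It stops early after an *accident*, meaning a usable sample whose reference residual exceeds $\ell$ in modulus. Until an accident, all readings are correct.

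For $y$ in any fixed bounded set, an accident has probability at most $C\ell^2e^{-c\ell^2}$, and $E|y^*|^4\le\ell^C$. Accidents therefore contribute at most $\varepsilon^4$ to $E|y^*|^2$. The mean cost of the epoch is at most $C\ell^2L^2(v+|y|^2)$. Since $A_0v=L^{d+3}$, inequality (12) gives (16) again. Summing (16) over the first $n$ epochs proves (15).

*Step 6: The response to a jump.* Start at $\Delta+x$ with $|x|\le1/\ell$. Follow rounds until one ends with an acceptance, an accident, or an error farther than $1/\ell$ from $\Delta$. Without an accident, an LMS increment is at most $v\ell^2\le1/\ell$. So by (11) and Step 2, each round is the last with conditional probability at least $c\beta$.

The mean cost of these rounds is thus at most $C\ell^2L^2/\beta$. By Minkowski's inequality, the sum $\Xi$ of their LMS increments satisfies
$$(E|\Xi|^2)^{1/2}\le\sum_{k\ge0}Cv(1-c\beta)^{k/2}\le Cv/\beta.$$
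Accidents, and acceptances of vectors other than $\Delta$, contribute $O(\varepsilon^4/\beta)$ to the final squared error. Otherwise the final error is $x-\Xi$, or it is $\Delta+x-\Xi$ with $|x-\Xi|>1/\ell$. Its mean square is therefore at most $C\ell^2(|x|^2+v^2/\beta^2)$.

Apply (15) from that point and use $v\le\beta$. We obtain (10) with
$$H=L^{d+4}/\beta,\qquad A=L^{d+4}/v.$$
For $|x|>1/\ell$, the same inequality follows directly from (15). By (5) and Lemma 4a), $\varepsilon A=L^{d+4}\beta\to0$. Lemma 9 now gives $R\le CL^{d+4}v\le L^{d+5}v$. ∎

### B. Variable Step Size With Few Modes

**Theorem 11:** Assume (A1) and (A2), and let $\varphi$ be bounded. For each $\delta>0$ there is $c_\delta>0$ such that, for small $\varepsilon$ and all $m\ge2$,
$$R_m(\varepsilon)\le\max\big\{\sqrt\varepsilon\,e^{-c_\delta m\sqrt\ell},\ \varepsilon^{1-4\delta}\big\}.$$
The bound is attained by LMS with a step size selected by the mode.

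*Proof:* We combine step-size switching, as in [14], with a counter driven by rare observations, as in [11]. We may assume that $1/\delta$ is an integer at least $10$. Constants in this proof may depend on $\delta$.

*Step 1: The algorithm.* Choose positive constants $b_0,c_0,\eta_2$ such that $|\varphi'y|\le b_0$ for $|y|\le\eta_2$, and $P(|\varphi'y|\ge2b_0)\ge2c_0$ for $y$ within $2\eta_2$ of $\mathcal D$. Put
$$\zeta=\sqrt{2\delta\ell},\qquad\rho=c_0\bar\Phi(\zeta-2b_0)=\varepsilon^{\delta+o(1)}.$$
Then
$$P_y(|r|>\zeta)\ \begin{cases}\ge2\rho,&\operatorname{dist}(y,\mathcal D)\le2\eta_2,\\ \le\rho e^{-b_0\zeta/2},&|y|\le\eta_2.\end{cases} \tag{17}$$

Take step sizes $\mu_k=\mu_1g^{1-k}$, $1\le k\le K$, and an integer $J\ge1$, subject to
$$g\ge1,\quad K\le1/\delta,\quad J\le C\sqrt\ell,\quad g\mu_1\le\varepsilon^{2\delta},\quad\mu_K\ge\varepsilon^{1-\delta}. \tag{18}$$
Set $\nu=\ell^3C_3^J\mu_1/\rho$, where $C_3$ is a large constant. By (18), $g\nu\to0$.

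The mode consists of $k$ and a counter in $\{0,\dots,J-1\}$, so there are $KJ$ modes. Each step does the following.

1. Add $\mu_k\varphi r$ to the estimate. If $k<K$, increase $k$ with probability $\kappa\mu_{k+1}$, where $\kappa$ is a small constant.
2. With probability $\rho$, reset the counter to $0$. Otherwise increase it by one if $|r|>\zeta$.
3. If the counter reaches $J$ (a *completion*), return it to $0$. Then with probability $\nu$ raise an *alarm*, which sets $k=1$.

*Step 2: A bound from any start.* An LMS step satisfies
$$E|y-\mu_k\varphi r|^2\le(1-c_1\mu_k)|y|^2+C\mu_k^2.$$
Take $\kappa=c_1/2$, and use the Liapunov function $|y|^2/\mu_k+C_2g(K-k)$ with $C_2$ large. Apart from alarms, its drift is at most $-c_1|y|^2/2+C\mu_K$. Indeed, for $k<K$ the noise term $C\mu_k$ is canceled by $-C_2g\kappa\mu_{k+1}=-C_2\kappa\mu_k$. An alarm increases the function by at most $Cg$.

Completions after the first use disjoint sets of $J$ counter increases. The mean number of completions using an increase made while $|Y|>\eta_2$ is at most $W_n/\eta_2^2$.

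Any other completion starts with an increase made while $|Y|\le\eta_2$, which has probability at most $\rho e^{-b_0\zeta/2}$ per step. Each of the next $J-1$ such increases precedes a random reset with conditional probability at most $e^{-b_0\zeta/2}$. So the mean number of alarms in $n$ steps is at most
$$1+C\nu W_n+n\nu\rho e^{-b_0\zeta J/2}.$$
Sum the drift inequality and absorb the term $Cg\nu W_n$. This yields
$$W_n(y,s)\le C\big(|y|^2/\mu_k+g\big)+\lambda n,\qquad\lambda=C\big(\mu_K+g\mu_1e^{-b_0\zeta J/4}\big). \tag{19}$$

*Step 3: The response to a jump.* Start at $\Delta+x$ with $|x|\le\eta_2$, and put $t=\lceil1/(\ell^2\mu_1)\rceil$. Stop after the first alarm, after the first step with $|e|>\ell$, or after $t$ steps, whichever comes first. Before that time the error has moved by at most $C\ell\mu_1t=o(1)$, so the first case of (17) applies.

A block of $\lceil1/\rho\rceil$ such steps contains a counter increase and no random reset with probability at least $c$. Hence any $J$ consecutive blocks cause stopping with conditional probability at least $\nu c^J$. Since $t\ge\ell C_3^J/(\nu\rho)$, for large $C_3$ the probability of stopping only because $t$ steps have passed is at most $\varepsilon$.

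The cost before stopping is $O(t)$. At stopping, $E[|Y|^2/\mu_k]\le C/\mu_1+C\varepsilon/\mu_K$. Thus (19) gives (10) with $H=C(g+1/\mu_1)$ and $A=C/\mu_K$. For $|x|>\eta_2$, (19) gives (10) directly. By Lemma 9,
$$R\le C\big(\mu_K+g\mu_1e^{-b_0\zeta J/4}+\varepsilon g+\varepsilon/\mu_1\big). \tag{20}$$

*Step 4: Tuning.* If $2\le m\le c\sqrt\ell$ with $c$ small, take
$$K=2,\qquad J=\lfloor m/2\rfloor,\qquad g=e^{b_0\zeta J/8}\le\varepsilon^{-\delta},\qquad\mu_1=\sqrt{\varepsilon g}.$$
Then (18) holds, and (20) gives $R\le C\sqrt{\varepsilon/g}$.

If $m\ge C\sqrt\ell$ with $C$ large, take
$$K=1/\delta-3,\qquad J=\lceil4\ell/(b_0\zeta)\rceil,\qquad g=\varepsilon^{-\delta},\qquad\mu_1=\varepsilon^{3\delta}.$$
Then (18) holds, and (20) gives $R\le C\varepsilon^{1-3\delta}$. The remaining values of $m$ follow from monotonicity in $m$, after decreasing $c_\delta$. ∎

## V. EXAMPLES: SLOW HMMS AND GAUSSIAN REGRESSORS

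Theorems 5 and 8 show that $R_1(\varepsilon)=v\,\ell^{O(1)}$. It remains to solve (5).

### A. Bounded Regressors and the Slow HMM

**Corollary 12:** Assume (A1) and (A2), and let $\varphi$ be bounded. Put $b_\Delta=\operatorname{ess\,sup}|\varphi'\Delta|$ and $b=\min_{\mathcal D}b_\Delta$. Then
$$R_1(\varepsilon)=\sqrt\varepsilon\exp\big(-(b/2+o(1))\sqrt\ell\big).$$
Moreover, $R_m(\varepsilon)=\varepsilon^{1/2+o(1)}$ if $m=o(\sqrt\ell)$, and $R_m(\varepsilon)=\varepsilon^{1+o(1)}$ if $m/\sqrt\ell\to\infty$.

*Proof:* Define $\zeta$ by $p=2\bar\Phi(\zeta)$. On $\{|r|\le\zeta\}$ we have $dP_\Delta/dP_0\le e^{b_\Delta\zeta}$. Therefore
$$\beta_\Delta(p)\le pe^{b_\Delta\zeta}+2\bar\Phi(\zeta-b_\Delta).$$
For $0<a<b_\Delta$, the test $1\{|r|>\zeta\}$ has power at least $P(|\varphi'\Delta|>a)\bar\Phi(\zeta-a)$. Hence
$$\beta(p)=p\exp\big((b+o(1))\sqrt{2\log(1/p)}\big).$$
Substitution in (5) gives first $2\log(1/v)\sim\ell$, and then the formula for $R_1$. The other assertions follow from Theorem 5b), Theorem 11, Remark 3 and $R_m\le R_1$. ∎

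Example 1 is the case $d=1$, $\varphi\equiv1$. The transition between the two exponents occurs at about $\frac12\log_2\log(1/\varepsilon)$ auxiliary bits.

### B. Gaussian Regressors

**Corollary 13:** Assume (A1) and (A2) with $\varphi\sim N(0,B)$, and put $\gamma=\min_{\mathcal D}(\Delta'B\Delta)^{1/2}$. Then
$$\lim_{\varepsilon\to0}\frac{\log R_1(\varepsilon)}{\log\varepsilon}=\frac12+\frac{\gamma}{2\sqrt{\gamma^2+4}}.$$

*Proof:* Fix $\Delta$ and put $a=(\Delta'B\Delta)^{1/2}$. The likelihood ratio depends only on the pair $(\varphi'\Delta/a,\ r)$. This pair is standard normal under $P_0$. Under $P_\Delta$ it is centered normal with covariance
$$\begin{pmatrix}1&a\\a&1+a^2\end{pmatrix}.$$
The eigenvalues are $\lambda$ and $1/\lambda$, where $\sqrt\lambda-1/\sqrt\lambda=a$.

Let $Z$ be the coordinate along the leading eigenvector. Then $dP_\Delta/dP_0\le\exp((1-1/\lambda)Z^2/2)$. With $p=2\bar\Phi(\zeta)$, splitting at $|Z|=\zeta$ gives
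$$2\bar\Phi(\zeta/\sqrt\lambda)\le\beta_\Delta(p)\le pe^{(1-1/\lambda)\zeta^2/2}+2\bar\Phi(\zeta/\sqrt\lambda).$$
Thus $\beta_\Delta(p)=p^{1/\lambda+o(1)}$, and the minimum over $\Delta$ corresponds to $a=\gamma$. Equation (5) gives $v=\varepsilon^{\lambda/(1+\lambda)+o(1)}$. Finally, $(\lambda-1)/(\lambda+1)=\gamma/\sqrt{\gamma^2+4}$. ∎

## VI. FURTHER REMARKS AND EXTENSIONS

*1) The Logarithmic Gap:* The exact power of $\ell$ in $R_1(\varepsilon)$ remains open. The algorithm of Theorem 8 serves to show that the lower bound is nearly sharp. Its large displacements and its use of $\mathcal D$ make it unsuitable for practice. The algorithm of Theorem 11 needs only $\varepsilon$ and coarse bounds on the jump sizes and the regressor law.

*2) Other Architectures:* The lower bounds concern the squared error of the iterate in (2). They do not cover a separately quantized output, a second real register such as the iterate average of [1], time-varying rules, or increments that depend on $\hat\theta_n$ other than through the residual.

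*3) Correlated Signals:* The upper bound of [1] allows mixing signals. Our lower bounds use the independence of each new sample from the past, and we do not know the analogue of (5) under mixing.
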